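# Competitive Online Generalized Linear Regression with Optimal Per-Step Charges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online regression under the square loss against generalized linear models with a smooth activation function. Zhdanov and Vovk bounded the regret by a log-determinant multiplied by a quarter of the squared range of the outcomes. We replace this factor by a charge that varies from step to step and depends on the outcome and on the expert's prediction. For the standard activation functions we determine exactly which Lipschitz charges are possible. A single strategy attains all of them at once, with a remainder that does not depend on the number of steps. In particular, for outcomes in $[0,1]$ the factor $1/4$ can be replaced by $\xi(1-\xi)$, where $\xi$ is the expert's prediction, and the number of steps can be replaced by the expert's loss. Convexity is not assumed.

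**Keywords:** online prediction, square loss function, generalized linear models, defensive forecasting.

## 1 Introduction

Generalized linear models are often used where the data are far from the worst case. The event being predicted may be rare, or the model may be accurate on most examples. A loss bound should become smaller in such situations.

For outcomes in $[0,1]$, Zhdanov and Vovk [18] proved that the Aggregating Algorithm has regret at most $\frac n4\ln T+O(1)$ after $T$ steps against each generalized linear expert with $n$ parameters. This extends the bound for linear experts [3,15] and parallels the bound of [11] for the logarithmic loss. The factor $1/4$ is the largest variance of a distribution on $[0,1]$. It is paid at every step, whatever the outcome and whatever the expert predicts.

We ask which functions $\nu(y,\xi)$ of the outcome $y$ and the expert's prediction $\xi$ can be paid instead. The answer is a condition on pairs of outcomes. Whenever $y^0\le\xi\le y^1$, at least one of $y^0,y^1$ must be charged at least the variance of the distribution on $\{y^0,y^1\}$ with mean $\xi$. We prove that this condition is sufficient and, for the standard activation functions, necessary. Our strategy does not depend on $\nu$, so the charge can be chosen after seeing the data.

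The closest data-dependent bounds that we know rely on convexity. Regret logarithmic in the expert's loss is obtained in [13] for smooth exp-concave losses and in [12] for linear regression. The regret of ridge regression is a weighted sum of its own squared errors [17], and in [9] the range of the outcomes is replaced by the largest error of a sequence of hints. The square loss of a logistic or probit expert is not convex in the parameter, so these results do not cover it.

For general parametric classes, [14] gives regret $O(n\ln T)$ and the optimistic bound $O(\sqrt{Ln\ln T}+n\ln T)$, where $L$ is the best expert's loss. The bounds of [6] are free of $T$ but require $L=0$. One special case of our theorem is regret $\frac n4\ln(1+L)+O(1)$, with the optimal coefficient. Other special cases reduce the coefficient of $\ln T$ even when $L$ grows linearly.

Our method builds on defensive forecasting [16] in its supermartingale form [5]. We also borrow specialist experts [7], calibration tests based on tent functions [10], the trace exponential method [1], and the Gaussian integral estimate of [18]. Our reduction to two possible outcomes is related to the two-label trees used in [2] for realizable regression. The results concern what can be achieved, and we make no claim of computational efficiency.

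Section 2 states the main theorem and Section 3 works out its special cases. The strategy is constructed in Section 4. Section 5 contains the lower bounds, and Section 6 the proof of the main theorem.

## 2 Prediction Protocol and Loss Bound

We take the outcomes in $[0,1]$. An affine change of variables gives the results for an interval $[Y_1,Y_2]$: the bounds below are applied with $a/(Y_2-Y_1)^2$ in place of $a$ and then multiplied by $(Y_2-Y_1)^2$.

**Protocol 1.** Online regression with bounded outcomes

> **for** $t=1,2,\dots$ **do**
> - Reality shows $x_t\in\mathbb R^n$
> - Learner chooses $\gamma_t\in\mathbb R$
> - Reality shows $y_t\in[0,1]$

Fix a twice differentiable activation function $\sigma:\mathbb R\to\mathbb R$. Expert $\theta\in\mathbb R^n$ predicts

$$\xi_t^\theta=\sigma(\theta'x_t).\tag{1}$$

The cumulative losses are $L_T=\sum_{t\le T}(\gamma_t-y_t)^2$ and $L_T^\theta=\sum_{t\le T}(\xi_t^\theta-y_t)^2$. A prime denotes transposition, a dot denotes a derivative, and $\|\cdot\|$ is the Euclidean norm. We keep the assumption of [18]:

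$$b:=\sup_{u\in[0,1],\,z\in\mathbb R}|b(u,z)|<\infty,\qquad b(u,z):=\dot\sigma(z)^2+(\sigma(z)-u)\ddot\sigma(z).\tag{2}$$

It holds for linear, logistic, probit and complementary log-log regression. We exclude the trivial case $b=0$, in which $\sigma$ is constant.

Theorem 1 of [18] states that for each $a>0$ some strategy satisfies, for all $T$ and $\theta$,

$$L_T\le L_T^\theta+a\|\theta\|^2+\frac14\ln\det\Big(I+\frac ba\sum_{t=1}^Tx_tx_t'\Big).\tag{3}$$

A *charge* is a function $\nu:[0,1]^2\to[0,\infty)$. We call it *admissible* if

$$\max\{\nu(y^0,\xi),\,\nu(y^1,\xi)\}\ge(y^1-\xi)(\xi-y^0)\quad\text{whenever }0\le y^0\le\xi\le y^1\le1.\tag{4}$$

Lipschitz constants of charges refer to the maximum norm on $[0,1]^2$. Let $\bar\xi_t^\theta$ be the point of $[0,1]$ nearest to $\xi_t^\theta$, and put $\nu_t^\theta:=\nu(y_t,\bar\xi_t^\theta)$. The last term of (3) will be replaced by

$$\Gamma_T(\nu,\theta):=\int_0^{1/4}\ln\det\Big(I+\frac ba\sum_{t\le T:\ \nu_t^\theta>s}x_tx_t'\Big)\,ds.\tag{5}$$

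To interpret (5), add the matrices $x_tx_t'$ in order of decreasing charge. Step $t$ then pays $\min\{\nu_t^\theta,1/4\}$ times its increment of the log-determinant. So (5) never exceeds the last term of (3), and the two coincide for $\nu\equiv1/4$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For each $a>0$ Learner has a strategy such that, for all data, all $T$, all $\theta\in\mathbb R^n$, all $\Lambda\ge1$, and all admissible $\Lambda$-Lipschitz charges $\nu$,*

$$L_T\le L_T^\theta+a\|\theta\|^2+\Gamma_T(\nu,\theta)+Cn\ln\Big(2+\Lambda+\frac{nbX^2}a\Big),\tag{6}$$

*where $X=\max_{t\le T}\|x_t\|$. The same strategy satisfies (3) with $\frac12\ln2$ added to the right-hand side.*

The strategy is not told $T$, $X$ or $\nu$. We write $K:=bX^2/a$ and denote the last term of (6) by $R_\Lambda$. If $N(s)$ is the number of steps with $\nu_t^\theta>s$, the inequality between the arithmetic and geometric means of the eigenvalues gives

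$$\Gamma_T(\nu,\theta)\le n\int_0^{1/4}\ln\Big(1+\frac{KN(s)}n\Big)\,ds.\tag{7}$$

## 3 Examples of Charges and Performance Guarantees

All statements of this section hold simultaneously for the strategy of Theorem 1.

### 3.1 Confident Experts

The charge $\nu(y,\xi)=\xi(1-\xi)$ is admissible and 1-Lipschitz. It does not involve the outcome. From (7) we obtain the following.

**Corollary 1.** *If $\bar\xi_t^\theta(1-\bar\xi_t^\theta)\le v$ at all but $m$ of the first $T$ steps, then, whatever the outcomes,*

$$L_T\le L_T^\theta+a\|\theta\|^2+vn\ln\Big(1+\frac{KT}n\Big)+\frac n4\ln\Big(1+\frac{Km}n\Big)+R_1.$$

For example, against a model of a rare event whose predictions stay below $0.05$, the coefficient of $n\ln T$ falls from $0.25$ to $0.0475$.

### 3.2 Accurate Experts

The charge $\nu(y,\xi)=(y-\xi)^2$ is 4-Lipschitz. It is admissible because the larger of two squares is at least the product of the two numbers.

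**Corollary 2.** *With $\ell_t^\theta=(y_t-\xi_t^\theta)^2$,*

$$\begin{aligned}L_T&\le L_T^\theta+a\|\theta\|^2+\frac14\ln\det\Big(I+\frac ba\sum_{t=1}^T\min\{1,4\ell_t^\theta\}\,x_tx_t'\Big)+R_4\\&\le L_T^\theta+a\|\theta\|^2+\frac n4\ln\Big(1+\frac{4KL_T^\theta}n\Big)+R_4.\end{aligned}$$

*Proof.* We have $\nu_t^\theta\le\ell_t^\theta$. Apply Jensen's inequality to the concave function $\ln\det$ in (5), and then bound the determinant as in (7). ∎

The pointwise minimum of $\xi(1-\xi)$ and any admissible charge is admissible. Hence the savings of Corollaries 1 and 2 can be combined step by step.

### 3.3 Structured Errors

The charge $\xi\max\{y-\xi,0\}$ is admissible. Therefore, for bounded inputs, the regret against an expert that never underestimates the outcome is bounded uniformly in $T$.

More generally, for a nonempty closed set $Z\subseteq[0,1]^2$ let

$$v(Z):=\sup\{(y^1-\xi)(\xi-y^0):\ (y^0,\xi),(y^1,\xi)\in Z,\ y^0\le\xi\le y^1\},$$

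with $\sup\emptyset=0$.

**Corollary 3.** *If the inputs are bounded and $(y_t,\bar\xi_t^\theta)\in Z$ for all $t$, then*

$$\limsup_{T\to\infty}\frac{L_T-L_T^\theta}{n\ln T}\le v(Z).$$

*Proof.* Fix $\epsilon>0$ and let $\nu=v(Z)+\epsilon+\Lambda\operatorname{dist}(\cdot,Z)$. If a triple violates (4), then its right-hand side exceeds $v(Z)+\epsilon$, and both $(y^0,\xi)$ and $(y^1,\xi)$ are within $1/(4\Lambda)$ of $Z$. By compactness no such triple exists for large $\Lambda$. Now use (6) and (7) with $\nu_t^\theta=v(Z)+\epsilon$. ∎

For instance, if all errors $y_t-\xi_t^\theta$ lie in $[-\rho_0,\rho_1]$, where $\rho_0,\rho_1\ge0$, the coefficient is at most $\rho_0\rho_1$.

## 4 Derivation of the Prediction Algorithm

In this section $X>0$ is a known upper bound on $\|x_t\|$. We remove this assumption at the end of Section 6.

### 4.1 Reduction to Two Outcomes

In the *two-point game*, Reality shows with $x_t$ two numbers $y_t^0\le y_t^1$ in $[0,1]$. Learner predicts $\tilde\gamma_t\in[y_t^0,y_t^1]$, and Reality must choose $y_t\in\{y_t^0,y_t^1\}$. The extra information turns out to be of almost no value.

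**Lemma 1.** *Every strategy in the two-point game yields a strategy in Protocol 1 with the following property. Each play of Protocol 1 can be supplemented by pairs $\{y_t^0,y_t^1\}\ni y_t$ so that $L_T\le\tilde L_T+1$ for all $T$, where $\tilde L_T=\sum_{t\le T}(\tilde\gamma_t-y_t)^2$.*

*Proof.* Suppose the pairs for the earlier steps have been chosen and $x_t$ is known. Let $\pi(y,\hat y)$ be the prediction that the given strategy would make for the unordered pair $\{y,\hat y\}$. Put

$$r(y):=\sup_{\hat y\in[0,1]}|\pi(y,\hat y)-y|,\qquad \gamma_t:=\sup_{y\in[0,1]}\,(y-r(y)).$$

For all $y,\hat y$ we have $y-r(y)\le\pi(y,\hat y)\le\hat y+r(\hat y)$. Hence $|\gamma_t-y|\le r(y)$ for every $y$.

After seeing $y_t$, choose $\hat y_t$ with $(\pi(y_t,\hat y_t)-y_t)^2\ge r(y_t)^2-2^{-t}$. Record the pair $\{y_t,\hat y_t\}$ and the outcome $y_t$ in the two-point game. Then $(\gamma_t-y_t)^2\le(\tilde\gamma_t-y_t)^2+2^{-t}$. ∎

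In the two-point game Learner will choose $p_t\in[0,1]$. Let $\mathbb E_t$ be the expectation that gives probability $p_t$ to $y_t^1$ and $1-p_t$ to $y_t^0$. Define

$$\tilde\gamma_t:=\mathbb E_t\,y,\qquad g_t:=y_t-\tilde\gamma_t,\qquad V_t:=p_t(1-p_t)(y_t^1-y_t^0)^2=(y_t^1-\tilde\gamma_t)(\tilde\gamma_t-y_t^0).$$

Thus $|g_t|\le1$, $\mathbb E_tg_t=0$, and $\mathbb E_tg_t^2=V_t\le1/4$.

### 4.2 The Experts' Bets

We first bound the derivatives of $\sigma$. Since $\ddot\sigma(z)=b(0,z)-b(1,z)$, we have $|\ddot\sigma|\le2b$. The function $q=\sigma^2/2$ satisfies $\ddot q=b(0,\cdot)\le b$, so

$$0\le q\big(z-\dot q(z)/b\big)\le q(z)-\dot q(z)^2/(2b).$$

This gives $\dot\sigma^2\le b$ where $\sigma\ne0$. Where $\sigma=0$, we have $\dot\sigma^2=b(0,\cdot)\le b$ directly.

Next we truncate the experts smoothly. Let $\chi(z)$ equal $\frac12\tanh 2z$ for $z<0$, equal $z$ on $[0,1]$, and equal $1+\frac12\tanh(2z-2)$ for $z>1$. Then $\chi$ is twice continuously differentiable, $0\le\dot\chi\le1$, and $|\ddot\chi|\le2$. Put $f:=\chi\circ\sigma$ and $d_t(\theta):=f(\theta'x_t)-\tilde\gamma_t$. We have

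$$\begin{gathered}\dot f^2\le b,\qquad|\ddot f|\le4b,\qquad|g_t-d_t(\theta)|\le|y_t-\xi_t^\theta|,\\ |\bar\xi_t^\theta-\tilde\gamma_t|\le|d_t(\theta)|\le3/2.\end{gathered}\tag{8}$$

An expert who deviates from Learner by $d$ places a bet that multiplies its capital by $e^{\phi_t(d)}$, where

$$\phi_t(d):=\lambda g_t-V_t\Big(\frac{\lambda^2}2+\frac{|\lambda|^3}4\Big),\qquad\lambda:=\frac d{V_t+|d|}.\tag{9}$$

For $u>0$ we also use the fraction $\kappa_u(d):=\max\{0,\,1-u/(2|d|)\}$ of this bet. At $d=0$ we set $\lambda=\kappa_u(0)=0$. Note that $\int_0^3\kappa_u(d)\,du=|d|$ for $|d|\le3/2$.

**Lemma 2.** *The following hold on the interval $|d|\le3/2$.*

1. *$|\phi_t(d)|\le2$, and $\mathbb E_te^{\kappa\phi_t(d)}\le1$ for all $\kappa\in[0,1]$.*
2. *$2(V_t+|d|)\phi_t(d)\ge g_t^2-(g_t-d)^2+|d|^3/4$.*
3. *If $V_t>0$, the function $z\mapsto\phi_t(f(z)-\tilde\gamma_t)$ has a $7b/V_t^2$-Lipschitz derivative.*
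4. *The product $\kappa_u\phi_t$ vanishes for $|d|\le u/2$ and is $5/u$-Lipschitz.*

*Proof.* We omit the index $t$.

(1) The first claim follows from $|\lambda|\le1$. For $|z|\le1$ we have $e^z\le1+z+z^2/2+|z|^3/4$. Hence $\mathbb Ee^{\lambda g}\le1+V(\lambda^2/2+|\lambda|^3/4)$, and so $\mathbb Ee^\phi\le1$. Jensen's inequality extends this to $\kappa\in[0,1]$.

(2) For $d\ne0$ we have $V/(V+|d|)=1-|\lambda|$. Therefore

$$2(V+|d|)\phi=2gd-d^2(1-|\lambda|)(1+|\lambda|/2)\ge2gd-d^2+d^2|\lambda|/2.$$

It remains to note that $|\lambda|\ge|d|/2$.

(3) The first two derivatives of $\phi$ in $\lambda$ are at most 2 and 1 in absolute value. The derivative of $\lambda$ in $d$ is $V/(V+|d|)^2$, which is at most $1/V$ and is $2/V^2$-Lipschitz. So the derivative of $\phi$ in $d$ is at most $2/V$ in absolute value and is $5/V^2$-Lipschitz. By (8), the required Lipschitz constant is at most $5b/V^2+8b/V\le7b/V^2$.

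(4) The function $\kappa_u$ vanishes for $|d|\le u/2$ and is $2/u$-Lipschitz. For $|d|\ge u/2$ we have $V/(V+|d|)^2\le1/(4|d|)\le1/(2u)$, so the derivative of $\phi$ is at most $1/u$ in absolute value there. Combine these bounds with $|\phi|\le2$ and $\kappa_u\le1$. ∎

### 4.3 The Potential

Part 2 of Lemma 2 says that the regret at step $t$ is covered by the bet $\phi_t$ taken with weight $2(V_t+|d|)$. We spread the weight $V_t$ over one family of mixtures and the weight $|d|$ over another. Let

$$P_0(d\theta):=(\alpha/\pi)^{n/2}e^{-\alpha\|\theta\|^2}d\theta,\qquad\alpha:=a/7.$$

For $0<s<1/4$ and $0<u<3$ put

$$A_t(s):=\int\exp\Big(\sum_{i\le t:\ V_i>s}\phi_i(d_i(\theta))\Big)P_0(d\theta),\tag{10}$$

$$B_t(u):=\int\exp\Big(\sum_{i\le t}(\kappa_u\phi_i)(d_i(\theta))\Big)P_0(d\theta).\tag{11}$$

We also need outcomes to occur not much less often than Learner expects them. For $k\ge1$ let $H_k$ consist of the $(k+1)^2$ functions

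$$h(y,\gamma)=\max\{0,1-|ky-i|\}\,\max\{0,1-|k\gamma-j|\},\qquad i,j\in\{0,\dots,k\},$$

on $[0,1]^2$. They sum to 1, and each has support of diameter at most $2/k$ in the maximum norm. Define

$$\begin{aligned}D_t(h)&:=\sum_{i\le t}\Big(\tfrac12\mathbb E_i\,h(y,\tilde\gamma_i)-h(y_i,\tilde\gamma_i)\Big)\frac{x_ix_i'}{X^2},\\ \Psi_t&:=\sum_{k\ge1}\frac1{(k+1)^4}\sum_{h\in H_k}\operatorname{tr}e^{D_t(h)}.\end{aligned}\tag{12}$$

The potential is

$$U_t:=2\int_0^{1/4}\ln A_t(s)\,ds+2\int_0^3\ln B_t(u)\,du+\Psi_t.\tag{13}$$

It is finite, because $|\ln A_t|$ and $|\ln B_t|$ are at most $2t$ and $D_t(h)$ has operator norm at most $t$. Initially $U_0=\Psi_0\le n$.

**Lemma 3.** *At each step of the two-point game there is $p_t\in[0,1]$ such that $U_t\le U_{t-1}$ for both outcomes.*

*Proof.* We first show that $\mathbb E_tU_t\le U_{t-1}$ for every $p_t$. For the two integrals in (13), this follows from part 1 of Lemma 2 and Jensen's inequality.

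For $\Psi_t$, fix $h$ and write $\bar h=\mathbb E_th(y,\tilde\gamma_t)$ and $c=\bar h/2-h(y_t,\tilde\gamma_t)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E_te^c\le e^{\bar h/2}(1-\bar h/2)\le1$. Thus $\mathbb E_te^{\beta c}\le1$ for $\beta\in[0,1]$, and so the matrix $W=c\,x_tx_t'/X^2$ satisfies $\mathbb E_te^W\preceq I$. The Golden–Thompson inequality $\operatorname{tr}e^{D+W}\le\operatorname{tr}(e^De^W)$ for symmetric matrices [4] now gives $\mathbb E_t\operatorname{tr}e^{D_t(h)}\le\operatorname{tr}e^{D_{t-1}(h)}$.

Let $U^0(p)$ and $U^1(p)$ be the values of $U_t$ for $p_t=p$ and the outcomes $y_t^0$ and $y_t^1$. Both are continuous in $p$. Indeed, at any given $p$ the function $\ln A_t(s)$ is continuous for every $s\ne V_t$, and $\ln B_t(u)$ is continuous for every $u$, so bounded convergence applies to the integrals. The series in (12) converges uniformly.

We have shown that $(1-p)U^0(p)+pU^1(p)\le U_{t-1}$. Hence the closed sets $\{U^0\le U_{t-1}\}$ and $\{U^1\le U_{t-1}\}$ cover $[0,1]$. The first contains 0 and the second contains 1. Since $[0,1]$ is connected, they intersect. ∎

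**Algorithm 1.** Parameters: $a>0$ and $X>0$.

> **for** $t=1,2,\dots$ **do**
> 1. Read $x_t$.
> 2. For each pair $\{y,\hat y\}$, take the smallest $p_t$ given by Lemma 3 and call the resulting prediction $\pi(y,\hat y)$.
> 3. Output $\gamma_t$ as defined in the proof of Lemma 1.
> 4. Read $y_t$ and choose $\hat y_t$ as in that proof.
> 5. Update (10)–(12) with the pair $\{y_t,\hat y_t\}$, its value of $p_t$, and the outcome $y_t$.

## 5 Lower Bounds

In this section we assume that $\dot\sigma>0$ everywhere and that the range of $\sigma$ contains $(0,1)$. The four standard activation functions have these properties. The next theorem applies to every bounded collection of inputs, presented in order of decreasing variance.

**Theorem 2.** *Fix $\theta_0\in\mathbb R^n$, $a,X>0$, and $\epsilon\in(0,1/4)$. There is a constant $C_0$, depending only on these and on $\sigma$, such that the following holds. Let $\|x_t\|\le X$ and $0\le y_t^0\le\xi_t^{\theta_0}\le y_t^1\le1$ for $t\le T$. Suppose that the numbers $v_t=(y_t^1-\xi_t^{\theta_0})(\xi_t^{\theta_0}-y_t^0)$ satisfy $v_1\ge\dots\ge v_T\ge\epsilon$. Then for every strategy there are outcomes $y_t\in\{y_t^0,y_t^1\}$ and an expert with $\|\theta-\theta_0\|\le\epsilon$ such that*

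$$L_T\ge L_T^\theta+(1-\epsilon)\int_0^{1/4}\ln\det\Big(I+\frac ba\sum_{t:\ v_t>s}x_tx_t'\Big)ds-C_0.\tag{14}$$

*Proof.* Define $\eta>1$ by $\eta^{-5}=1-\epsilon$. Put $v_t(\theta)=(y_t^1-\xi_t^\theta)(\xi_t^\theta-y_t^0)$ and $z_t=\dot\sigma(\theta_0'x_t)x_t$. Choose a cube centred at $\theta_0$, inside the ball of radius $\epsilon$, on which the ratios $v_t(\theta)/v_t$ and $\dot\sigma(\theta'x_t)/\dot\sigma(\theta_0'x_t)$ lie in $[1/\eta,\eta]$. The cube can be chosen independently of the inputs and pairs, because $v_t\ge\epsilon$, the inputs are bounded, and $\dot\sigma$ is positive and continuous.

Draw $\theta$ from the product of squared-cosine densities on the cube. This density vanishes on the boundary and has Fisher information matrix $JI$ with $0<J<\infty$. Given $\theta$, draw the outcomes $y_t\in\{y_t^0,y_t^1\}$ independently with means $\xi_t^\theta$. Then

$$\mathbb E(L_T-L_T^\theta)=\sum_t\mathbb E(\gamma_t-\xi_t^\theta)^2.$$

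Let $\mathcal I_t(\theta)$ be the Fisher information matrix of $y_1,\dots,y_{t-1}$. The van Trees inequality [8] states that every function $\gamma_t$ of these observations satisfies

$$\mathbb E(\gamma_t-\xi_t^\theta)^2\ge m_t'\big(JI+\mathbb E\,\mathcal I_t(\theta)\big)^{-1}m_t,\qquad m_t=\mathbb E\nabla_\theta\xi_t^\theta.$$

Here $m_t$ is $z_t$ multiplied by a number that is at least $1/\eta$, and

$$\mathcal I_t(\theta)=\sum_{i<t}\frac{\dot\sigma(\theta'x_i)^2}{v_i(\theta)}x_ix_i'\preceq\frac{\eta^3}{v_t}\sum_{i<t}z_iz_i'.$$

Let $\Sigma_t=JI+\sum_{i\le t}z_iz_i'$. Since $\eta^3/v_t\ge1$, we obtain

$$\mathbb E(\gamma_t-\xi_t^\theta)^2\ge\eta^{-5}v_t\,z_t'\Sigma_{t-1}^{-1}z_t\ge(1-\epsilon)\,v_t\ln\frac{\det\Sigma_t}{\det\Sigma_{t-1}}.$$

Each set $\{t:v_t>s\}$ is an initial segment of the steps. Summing over $t$ therefore gives

$$\mathbb E(L_T-L_T^\theta)\ge(1-\epsilon)\int_0^{1/4}\ln\det\Big(I+J^{-1}\sum_{t:\ v_t>s}z_tz_t'\Big)ds.$$

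Finally, $J^{-1}z_tz_t'\succeq c\,(b/a)x_tx_t'$ for a constant $c\in(0,1]$. So (14) holds in expectation with $C_0=\frac n4\ln(1/c)$, and hence for some realization. ∎

**Corollary 4.** *Let $\nu$ be a continuous charge that is not admissible, and let $a,X>0$. No strategy satisfies*

$$L_T\le L_T^\theta+a\|\theta\|^2+\Gamma_T(\nu,\theta)+o(\ln T)$$

*uniformly over $\theta$ and over data with $\|x_t\|\le X$.*

*Proof.* Take $y^0,\xi,y^1$ violating (4), and put $v=(y^1-\xi)(\xi-y^0)>0$. Let $x_t/X$ cycle through the standard basis, and let every coordinate of $\theta_0$ equal $\sigma^{-1}(\xi)/X$. Use the pair $y^0,y^1$ at every step.

For small $\epsilon$ there is $v^*<(1-\epsilon)v$ such that $\nu_t^\theta\le v^*$ for both outcomes whenever $\|\theta-\theta_0\|\le\epsilon$. The proposed bound on the regret is then at most $v^*n\ln T+o(\ln T)$. By (14) the regret can be made at least $(1-\epsilon)vn\ln T-O(1)$, a contradiction. ∎

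Thus a Lipschitz charge can be attained by some strategy if and only if it is admissible, and then the strategy of Theorem 1 attains it. The same construction with outcomes 0 and 1 shows that the coefficients $vn$ in Corollary 1 (for $0<v\le1/4$) and $n/4$ in Corollary 2 cannot be reduced.

A remainder of order at least $n$ is also unavoidable in (6). Take the logistic function and the charge $(y-\xi)^2$. For $t\le n$, let $x_t$ be $X$ times the $t$th basis vector, and let $y_t$ be whichever of $\sigma(1),\sigma(-1)$ is farther from $\gamma_t$. Then $L_n\ge n(\sigma(1)-\sigma(-1))^2/4$. On the other hand, some expert has $L_n^\theta=\Gamma_n(\nu,\theta)=0$ and $a\|\theta\|^2=an/X^2$, which is small for large $X$. We do not claim that the logarithmic factor in the remainder is optimal.

## 6 Proof of Theorem 1

We first analyse Algorithm 1 when $\|x_t\|\le X$ for a known $X$. Lemmas 1 and 3 give $L_T\le\tilde L_T+1$ and $U_T\le n$. Fix $T$, $\theta$ and $\nu$, and write

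$$d_t:=d_t(\theta),\qquad S:=\sum_{t\le T}|d_t|^3,\qquad G(s):=\frac s2\cdot\frac ba\sum_{t:\ V_t>s}x_tx_t',\qquad M(s):=\frac ba\sum_{t:\ \nu_t^\theta>s}x_tx_t'.$$

All constants hidden in $O(\cdot)$ below are absolute.

**Step 1: the mixtures $A_T(s)$.** Let $\Phi(\vartheta)=\sum_{t:V_t>s}\phi_t(d_t(\vartheta))-\alpha\|\vartheta\|^2$. By part 3 of Lemma 2,

$$\Phi(\theta+\zeta)\ge\Phi(\theta)+\nabla\Phi(\theta)'\zeta-\zeta'\Big(\alpha I+\frac{7b}{2s^2}\sum_{t:\ V_t>s}x_tx_t'\Big)\zeta.$$

The matrix in parentheses equals $\alpha(I+49s^{-3}G(s))$. We exponentiate and integrate over $\zeta$. By symmetry, dropping the linear term does not increase the Gaussian integral. Since $49s^{-3}\ge1$, we get

$$2\ln A_T(s)\ge2\sum_{t:\ V_t>s}\phi_t(d_t)-2\alpha\|\theta\|^2-\ln\det(I+G(s))-n\ln\frac{49}{s^3}.\tag{15}$$

**Step 2: the mixtures $B_T(u)$.** Let $N$ be the number of steps with $|d_t|>u/4$, so that $N\le(4/u)^3S$. Put $\delta=u/(4(1+N/n))$. Since $u<3$,

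$$1\le1/\delta\le(4/u)^4(1+S/n).$$

Let $\mathcal B$ be the ball of radius $\delta/(\sqrt bX)$ centred at 0. For $\zeta\in\mathcal B$, (8) gives $|d_t(\theta+\zeta)-d_t|\le\delta\le u/4$. By part 4 of Lemma 2, moving from $\theta$ to $\theta+\zeta$ affects only the $N$ counted terms of the exponent in (11). Their total change is at most $5N\delta/u\le5n/4$.

By the symmetry of $\mathcal B$, we have $P_0(\theta+\mathcal B)\ge e^{-\alpha\|\theta\|^2}P_0(\mathcal B)$. The ball $\mathcal B$ contains the cube of half-side $\delta/(\sqrt{nb}X)$. Hence $P_0(\mathcal B)\ge(c\min\{1,\delta/\sqrt{nK}\})^n$ for an absolute $c>0$. Altogether,

$$\begin{aligned}\ln B_T(u)\ge{}&\sum_t\kappa_u(d_t)\phi_t(d_t)-\alpha\|\theta\|^2\\&-n\ln\Big(1+\frac Sn\Big)-4n\ln\frac4u-O\big(n\ln(2+nK)\big).\end{aligned}\tag{16}$$

**Step 3: a bound in terms of the variances $V_t$.** Substitute (15) and (16) into (13). By part 2 of Lemma 2 and (8), the bets contribute

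$$\sum_t2(V_t+|d_t|)\phi_t(d_t)\ge\tilde L_T-L_T^\theta+S/4.$$

The coefficient of $\|\theta\|^2$ is $2\alpha(1/4+3)\le a$. The functions $\ln(49/s^3)$ and $\ln(4/u)$ are integrable over their ranges. So $U_T\le n$ implies

$$\begin{aligned}\tilde L_T\le{}&L_T^\theta+a\|\theta\|^2+\int_0^{1/4}\ln\det(I+G(s))\,ds\\&-\frac S4-\Psi_T+6n\ln\Big(1+\frac Sn\Big)+O\big(n\ln(2+nK)\big).\end{aligned}\tag{17}$$

**Step 4: from variances to charges.** We claim that for $0<\delta<s<1/4$,

$$G(s)\preceq M(s-\delta)+Q\delta^{-4}I,\qquad Q:=(6\Lambda)^4K(S+\Psi_T).\tag{18}$$

Take $k=\lceil4\Lambda/\delta\rceil$. Then $k+1\le6\Lambda/\delta$, and $\nu$ varies by at most $\delta/2$ on the support of each $h\in H_k$. Let $H\subseteq H_k$ consist of the functions whose support meets $\{\nu>s\}$, and let $h^*$ be their sum. On $[0,1]^2$ we have

$$\mathbf 1\{\nu>s\}\le h^*\le\mathbf 1\{\nu>s-\delta/2\}.$$

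Suppose $V_t>s$. By (4) with $\xi=\tilde\gamma_t$, one of the two possible outcomes $y$ satisfies $\nu(y,\tilde\gamma_t)>s$. Each of them has probability at least $p_t(1-p_t)\ge V_t>s$. Hence $\mathbb E_th^*(y,\tilde\gamma_t)\ge s$. Summing the definition of $D_T(h)$ over $h\in H$ gives

$$\frac s2\sum_{t:\ V_t>s}x_tx_t'\preceq\sum_th^*(y_t,\tilde\gamma_t)\,x_tx_t'+X^2\sum_{h\in H}D_T(h).$$

Every symmetric matrix $D$ satisfies $D\preceq(\operatorname{tr}e^D)I$. So the last term is at most $X^2(k+1)^4\Psi_TI$.

If $h^*(y_t,\tilde\gamma_t)>0$, then $\nu(y_t,\tilde\gamma_t)>s-\delta/2$. By (8) and the Lipschitz property, either $\nu_t^\theta>s-\delta$ or $|d_t|>\delta/(2\Lambda)$. The second case occurs at no more than $(2\Lambda/\delta)^3S$ steps, and each of them contributes at most $X^2I$. Multiplying by $b/a$ proves (18).

**Step 5: integrating (18).** Fix $j\le n$. Let $\lambda_j(s)$ and $\mu_j(s)$ be the $j$th largest eigenvalues of $G(s)$ and $M(s)$. Eigenvalues are monotone in the order $\preceq$ (see [4]), so

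$$\lambda_j(s)\le\mu_j(s-\delta)+Q\delta^{-4}\qquad\text{for }0<\delta<s<1/4.$$

For $\tau>2Q$ take $\delta=(2Q/\tau)^{1/4}$. If $\lambda_j(s)>\tau$, then either $s\le\delta$ or $2\mu_j(s-\delta)>\tau$. Writing $|\cdot|$ for Lebesgue measure on $(0,1/4)$, we obtain

$$|\{\lambda_j>\tau\}|\le(2Q/\tau)^{1/4}+|\{2\mu_j>\tau\}|.$$

For $\tau\le2Q$ we use $|\{\lambda_j>\tau\}|\le1/4$. Since $\int_{2Q}^\infty(2Q/\tau)^{1/4}\tau^{-1}d\tau=4$, it follows that

$$\int_0^{1/4}\ln(1+\lambda_j)\,ds=\int_0^\infty\frac{|\{\lambda_j>\tau\}|}{1+\tau}\,d\tau\le\frac14\ln(1+2Q)+4+\int_0^{1/4}\ln(1+2\mu_j)\,ds.$$

Put $w=(S+\Psi_T)/n$. Then $1+2Q\le(1+2(6\Lambda)^4nK)(1+w)$ and $1+2\mu_j\le2(1+\mu_j)$. Summing over $j$ gives

$$\int_0^{1/4}\ln\det(I+G(s))\,ds\le\Gamma_T(\nu,\theta)+\frac n4\ln(1+w)+O\big(n\ln(2+\Lambda+nK)\big).\tag{19}$$

Substitute (19) into (17). The terms involving $S$ and $\Psi_T$ add up to at most $n(7\ln(1+w)-w/4)$, which is at most an absolute constant times $n$ for all $w\ge0$. Together with $L_T\le\tilde L_T+1$, this proves (6) for Algorithm 1 with the known bound $X$.

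**Step 6: unknown $X$.** Given countably many strategies with predictions in $[0,1]$ and positive weights $w_j$ summing to 1, the Aggregating Algorithm with learning rate 2 suffers, at every time, at most $\frac12\ln(1/w_j)$ more loss than the $j$th strategy [15].

Give weight $1/2$ to the strategy of [18], with its predictions projected onto $[0,1]$. For $j\ge0$, give weight $2^{-j-2}$ to Algorithm 1 run with the bound $X_j$, where $X_j^2=4^ja/(nb)$. This copy predicts $1/2$ from the first step at which $\|x_t\|>X_j$.

The first component gives (3) with the extra term $\frac12\ln2$. For (6), let $X=\max_{t\le T}\|x_t\|$ and take the least $j$ with $X_j\ge X$. Then

$$nbX_j^2/a=4^j\le\max\{1,\,4nbX^2/a\}.$$

Hence the remainder for the $j$th copy and the mixing cost $\frac12(j+2)\ln2$ are both $O(n\ln(2+\Lambda+nbX^2/a))$. This proves Theorem 1. ∎

## References

1. Ahlswede, R., Winter, A.: Strong converse for identification via quantum channels. IEEE Transactions on Information Theory 48, 569–579 (2002)
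2. Attias, I., Hanneke, S., Kalavasis, A., Karbasi, A., Velegkas, G.: Optimal learners for realizable regression: PAC learning and online learning. In: Advances in Neural Information Processing Systems (2023)
3. Azoury, K.S., Warmuth, M.K.: Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning 43, 211–246 (2001)
4. Bhatia, R.: Matrix Analysis. Springer, New York (1997)
5. Chernov, A., Kalnishkan, Y., Zhdanov, F., Vovk, V.: Supermartingales in prediction with expert advice. Theoretical Computer Science 411, 2647–2669 (2010)
6. Doron-Arad, I., Mehalel, I., Mossel, E.: Online realizable regression and applications for ReLU networks. In: Conference on Learning Theory (2026), arXiv:2602.19172
7. Freund, Y., Schapire, R.E., Singer, Y., Warmuth, M.K.: Using and combining predictors that specialize. In: Symposium on Theory of Computing, pp. 334–343 (1997)
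8. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79 (1995)
9. Jacobsen, A., Cutkosky, A.: Online linear regression in dynamic environments via discounting. In: International Conference on Machine Learning (2024), arXiv:2405.19175
10. Kakade, S.M., Foster, D.P.: Deterministic calibration and Nash equilibrium. Journal of Computer and System Sciences 74, 115–130 (2008)
11. Kakade, S.M., Ng, A.Y.: Online bounds for Bayesian algorithms. In: Advances in Neural Information Processing Systems (2004)
12. Moroshko, E., Crammer, K.: Weighted last-step min-max algorithm with improved sub-logarithmic regret. Theoretical Computer Science 558, 107–124 (2014)
13. Orabona, F., Cesa-Bianchi, N., Gentile, C.: Beyond logarithmic bounds in online learning. In: Artificial Intelligence and Statistics, PMLR 22, pp. 823–831 (2012)
14. Rakhlin, A., Sridharan, K.: Online nonparametric regression. In: Conference on Learning Theory (2014), arXiv:1402.2594
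15. Vovk, V.: Competitive on-line statistics. International Statistical Review 69, 213–248 (2001)
16. Vovk, V., Takemura, A., Shafer, G.: Defensive forecasting. In: Artificial Intelligence and Statistics, pp. 365–372 (2005)
17. Zhdanov, F., Kalnishkan, Y.: An identity for kernel ridge regression. Theoretical Computer Science 473, 157–178 (2013)
18. Zhdanov, F., Vovk, V.: Competitive online generalized linear regression under square loss. In: ECML PKDD 2010, Part III. LNAI, vol. 6323, pp. 531–546. Springer (2010)
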